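# Instance-Optimal Regret for Online Social Welfare Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner repeatedly allocates $k$ resources among $n$ individuals whose mean utilities $\mu$ are unknown, and a social welfare function (SWF) scores each allocation. We determine how hard each SWF is to learn. We define a deterministic quantity $\mathcal C_T(\mu)$ that charges for both the flatness and the curvature of the SWF near its optimum. One algorithm has regret $\tilde O(1+\mathcal C_T(\mu))$ for every monotone, concave, anonymous and normalized SWF, every $k$, and all means bounded away from zero. Conversely, every algorithm has regret of this order, up to an additive constant, on some instance close to $\mu$. The converse assumes smoothness along rays, which all scale-invariant SWFs have. For $k>1$ it also assumes that some optimal policy keeps its probabilities away from one. The gap between the bounds is polylogarithmic in both $n$ and $T$.

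Evaluating $\mathcal C_T$ gives minimax rates for the standard families when resources are scarce. The power mean with exponent $q$ has rate $\min\{\sqrt{kT/n},\,q^2/(1-q)\}$. Kolm welfare has a $T^{1/3}$ phase, which collapses to polylogarithmic growth once $k$ exceeds a constant multiple of $n/|q|$.

## 1 Introduction

A food bank scheduling deliveries, or an employment office assigning counselling sessions, must act before it knows who benefits most. It must also choose how to weigh equality against total benefit. Pardeshi, Foubert and Singh (2026) modelled this situation as online maximization of an SWF of ex-ante utilities. Their algorithm, SWF-UCB, has regret $\tilde O(n+\sqrt{nkT})$ for every monotone, concave, 1-Lipschitz SWF.

A single bound of this kind cannot distinguish between notions of fairness, and the differences are large. Nash welfare needs no learning at all, whereas utilitarian welfare is a multi-armed bandit. Pardeshi et al. observed in simulations that regret varies non-monotonically with the fairness parameter and with $k$, and they left the explanation open. Behind this lies a general question: given an SWF and a population, what is the least regret that any learner can achieve?

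Our answer identifies two costs. If the SWF is nearly flat, estimation error leads the planner to favour the wrong people. If it is sharply curved, the planner may aim at the right utilities and still lose welfare by missing them slightly. Both costs fall as individuals are served, so the order of allocations also matters.

We make four contributions. First, we combine these effects into a quantity $\mathcal C_T(\mu)$ whose definition involves no learning or adaptivity. Second, we give an algorithm that attains it on every instance (Theorem 5.1). Third, we prove a local minimax lower bound that matches it with no polynomial loss in $n$ (Theorem 5.2). Fourth, we compute the resulting rates for the power mean, Kolm and Gini families (Theorem 6.1).

## 2 Related Work

**Welfare-based allocation.** The model and the regret criterion are due to Pardeshi et al. (2026). Agrawal and Devanur (2014), Berthet and Perchet (2017), and Harada et al. (2025) apply a concave objective to outcomes accumulated over time. Sarkar et al. (2026) study power means taken across rounds. Balseiro and Xia (2022) and Yang et al. (2026) obtain fast rates when values are seen before allocation. Here the values are unknown and every round is scored separately.

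**Instance-optimal bandits.** Graves and Lai (1997) characterize logarithmic regret asymptotically. Wagenmaker and Foster (2023) give finite-time versions, with lower-order terms polynomial in the problem parameters. The decision-estimation coefficient (Foster et al., 2021) gives general minimax bounds. Its upper and lower bounds differ by an estimation complexity, which is of order $n$ here. Merlis and Mannor (2020) prove lower bounds for nonlinear combinatorial rewards over suitably chosen action sets.

**Techniques.** The closest algorithmic work is Wagenmaker, Katz-Samuels and Jamieson (2021), who plan exploration for linear rewards using Gaussian widths. Our flatness term is an analogue of their width, and is an offset Rademacher complexity in the sense of Liang et al. (2015). Our curvature term is a risk premium in the spirit of Pratt (1964). We also use inverse sampling (Haldane, 1945), sample splitting, log-barrier designs and coordinatewise change of measure, all of which are standard.

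## 3 Problem setup

Products, quotients, powers and inequalities of vectors are coordinatewise. Let $n\ge2$ and
$$\mathcal P=\{p\in[0,1]^n:\|p\|_1=k\}.$$
In round $t$ the learner chooses $p_t\in\mathcal P$, serves a random set of $k$ individuals with marginals $p_t$, and observes their utilities. Utilities lie in $[0,1]$ and are independent. Those of individual $i$ are identically distributed with mean $\mu_i\ge\alpha$, where $\alpha>0$ is known. The regret is
$$R(T)=\sum_{t\le T}\Big(\max_{p\in\mathcal P}M(\mu p)-M(\mu p_t)\Big).$$

We use the following assumptions on the continuous function $M:\mathbb R_+^n\to\mathbb R$.

- **(A1) Monotonicity.** $M$ is nondecreasing.
- **(A2) Concavity.** $M$ is concave.
- **(A3) Anonymity and normalization.** $M$ is permutation invariant, and $M(a\mathbf 1)=a$ for $a\ge0$.
- **(A4) Smoothness along rays.** For all $v$ and $0\le d\le\frac12$,
$$2M(v)-M((1+d)v)-M((1-d)v)\le Hd^2\|v\|_1/n.$$

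No Lipschitz or differentiability condition is imposed. Only the lower bound uses (A4), and every positively homogeneous SWF satisfies it with $H=0$. Assumptions (A1)–(A3) imply
$$0\le M(v)\le\|v\|_1/n,\qquad M(av)\ge aM(v)\quad(0\le a\le1).\tag{1}$$

### 3.1 SWF Families

We consider three families, each including its limiting cases.

1. The *power mean* is $(\frac1n\sum_i v_i^q)^{1/q}$, for $q\le1$.
2. *Kolm welfare* is $\frac1q\log(\frac1n\sum_i\exp(qv_i))$, for $q\le0$.
3. *Gini welfare* is $\sum_iw_iv_{(i)}$, where $v_{(1)}\le\dots\le v_{(n)}$ and $w$ is a nonincreasing probability vector.

**Proposition 3.1.** *All three families satisfy (A1)–(A4). One can take $H=0$ for power means and Gini welfare, and $H=O(\log n)$ for Kolm welfare, uniformly in $q$.*

All proofs are in Appendix A.

## 4 A Complexity Measure Using Random Perturbations

For $x\ge0$ put
$$f_\mu(x)=nM(\mu x),\qquad f^*_\mu=\max_{\mathcal P}f_\mu,\qquad D_\mu(x)=f_\mu^*-f_\mu(x).$$
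Let $\zeta$ be uniform on $\{-1,1\}^n$. For a vector of noise levels $\sigma\in[0,1]^n$, define
$$A_\mu(\sigma)=\mathbb E\max_{x\in\mathcal P}\{\langle\sigma\zeta,x\rangle-D_\mu(x)\},\qquad B_\mu(p,\sigma)=\mathbb E\,D_\mu((1+\sigma\zeta)p).$$

The *selection cost* $A$ measures how far noise can make another policy appear to beat the optimum. It is large when $f_\mu$ is flat. The *implementation cost* $B$ is the loss from aiming at the utilities $\mu p$ and missing each by a relative error $\sigma_i$. It is large when $p$ is suboptimal or $f_\mu$ is sharply curved.

Serving someone $N$ times leaves an error of order $N^{-1/2}$. We therefore define
$$\boxed{\ \mathcal C_T(\mu)=\frac1n\min_{p_1,\dots,p_T\in\mathcal P}\ \sum_{t=1}^T\Big[A_\mu(N_t^{-1/2})+B_\mu(p_t,N_t^{-1/2})\Big],\qquad N_t=\mathbf 1+\sum_{s<t}p_s.\ }$$
The minimum is over deterministic schedules chosen with knowledge of $\mu$. We drop the subscript $\mu$ when no confusion can arise.

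## 5 Online SWF Maximization

### 5.1 Algorithm Using Concavity

The algorithm solves the scheduling problem at an estimate $\theta$ of $\mu$. It treats each planned policy $x$ as a *utility target* $\theta x$, and converts that target into probabilities using a second, independent estimate. The conversion error is then centered given the plan, which is the situation that $B$ measures. To respect the constraints, the conversion is made relative to an *anchor* policy $p$ inherited from the previous phase.

Fix a small absolute constant $\beta$ and a large absolute constant $C$. Put
$$J=\lceil\log_22T\rceil,\quad \delta=\frac{\beta}{256J},\quad \rho_j=\frac1{16}\Big(1-\frac j{2J}\Big),\quad K=\lceil C\delta^{-2}\log(2nT)\rceil.$$
A *step* consists of $\lceil100JK/\alpha\rceil$ rounds.

**Estimation.** Each observed utility $u$ is replaced by a Bernoulli$(u)$ bit. The bit is appended to one of that individual's $2J$ lists, chosen uniformly at random. Let $I_i^{l}(N)$ be the position of the $\lceil KN_i\rceil$-th one in list $l$, divided by $\lceil KN_i\rceil$. This is an unbiased estimate of $1/\mu_i$.

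**Conversion.** For $y\ge0$, define $\Pi y\in\mathcal P$ by dividing $y$ by $\max\{1,\|y\|_\infty,\|y\|_1/k\}$ and then raising coordinates until they sum to $k$. Given the anchor $p$, the phase length $m$ and a positive vector $a$, let
$$\mathcal T_ax=\Pi\big(p+(1-\beta)\,a\,(x-p)+\mathbf 1/m\big).$$

**Algorithm 1 (SWF-Plan).** Start with $p=\frac kn\mathbf 1$, $N=0$ and $m=\lceil4n/k\rceil$. For $j=1,2,\dots$, until round $T$:

1. Play $p$ for $m$ steps. Set $N\leftarrow N+mp$ and $\theta=1/I^{2j-1}(N)$.
2. Writing $N_s=N+\sum_{s'<s}x_{s'}$, choose $x_1,\dots,x_m\in\mathcal P$ to minimize
$$\sum_{s\le m}\big[A_\theta(\rho_jN_s^{-1/2})+B_\theta(x_s,\rho_jN_s^{-1/2})\big].$$
3. For $s=1,\dots,m$, play $\mathcal T_{\theta I^{2j}(N_s)}x_s$ for one step.
4. Set $N\leftarrow N_{m+1}$, then $p\leftarrow\mathcal T_{\theta I^{2j}(N)}(\frac1m\sum_sx_s)$, then $m\leftarrow2m$.

If a required quantity is undefined, the algorithm plays arbitrarily from then on.

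**Theorem 5.1.** *Under (A1)–(A3), for all $n,k,T$ and all utility distributions with $\mu\in[\alpha,1]^n$, Algorithm 1 satisfies*
$$\mathbb ER(T)\le O\big(\alpha^{-1}\log^5(2nT)\big)\,(1+\mathcal C_T(\mu)).$$

### 5.2 Lower Bound Using Anonymity

For $\eta\in(0,1)$, call $\mu$ *$\eta$-unsaturated* if $k=1$, or if some optimal policy satisfies $p^*\le1-\eta$. For example, when $k\le\alpha n/2$, every instance of a power mean with $q\le\frac12$ is $\frac12$-unsaturated, because $p_i^*\propto\mu_i^{q/(1-q)}$.

**Theorem 5.2.** *Assume (A1)–(A4). Let $\mu\in[\alpha,1-\alpha]^n$ be $\eta$-unsaturated, let $r>0$, and put*
$$\Lambda=\log(2nT)+H+1/\alpha+1/\eta+1/r.$$
*For every algorithm, even one that is told $\mu$,*
$$1+\sup_{\|\theta-\mu\|_\infty\le r}\mathbb E_\theta R(T)\ \ge\ \Lambda^{-C}\,\mathcal C_T(\mu).$$
*Here $C$ is an absolute constant and the supremum is over Bernoulli instances.*

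The obstacle is adaptivity: a learner could concentrate its samples on a few individuals who turn out to matter. Anonymity limits this. Among nearly tied individuals, an oversampled one can usually be exchanged for an overlooked one who is slightly better, and each such exchange certifies regret.

Let $\mathcal R_T(\Theta)$ be the minimax expected regret over utility distributions with means in $\Theta$. Let $\Theta^r$ be the $\ell_\infty$ neighbourhood of $\Theta$ of radius $r$. The two theorems give the following.

**Corollary 5.3.** *Under (A1)–(A4), every set $\Theta\subseteq[\alpha,1-\alpha]^n$ of $\eta$-unsaturated instances satisfies*
$$\Lambda^{-C}\mathcal R_T(\Theta)\ \le\ 1+\sup_{\mu\in\Theta}\mathcal C_T(\mu)\ \le\ \Lambda^C\big(1+\mathcal R_T(\Theta^r)\big).$$
*Algorithm 1 attains the first inequality without knowing $\Theta$.*

## 6 Rates for the Three Families

Let $\bar N=kT/n$, the average number of resources per person over the horizon. Write $X\approx Y$ if $1+X$ and $1+Y$ agree up to factors polynomial in $\log(2nT)$, with constants depending only on $\alpha$.

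**Theorem 6.1.** *Under (A1)–(A3), $\mathcal R_T([\alpha,1]^n)=\tilde O(1+\sqrt{\bar N})$. If $\alpha\le\frac1{10}$ and $k\le\alpha n/2$, the following hold, where $C_\alpha=\frac2\alpha\log\frac4{\alpha^3}$.*

| SWF | $\mathcal R_T([\alpha,1]^n)\approx$ |
|---|---|
| Power mean | $\min\{\sqrt{\bar N},\ q^2/(1-q)\}$ |
| Kolm, $\lvert q\rvert k/n\le1$ | $\min\{\sqrt{\bar N},\ (T/\lvert q\rvert)^{1/3}\}$ |
| Kolm, $\lvert q\rvert k/n\ge C_\alpha$ | $\min\{\sqrt{\bar N},\ \lvert q\rvert k/n\}$ |
| Gini, $\sum_{i\le n/2}(w_i-w_{n+1-i})\ge\frac14$ | $\sqrt{\bar N}$ |

The last row includes the classical Gini weights and egalitarian welfare. The general bound is smaller than that of SWF-UCB by a factor of $n$. This is consistent with the $\Omega(\sqrt{nkT})$ lower bound quoted by Pardeshi et al., which concerns the unnormalized sum of utilities.

**Varying the power $q$.** We have $q^2/(1-q)=\gamma+\gamma^{-1}-2$ with $\gamma=1-q$. Being $\gamma$ times more inequality-averse than Nash welfare therefore costs as much as being $\gamma$ times less so. The utilitarian end is hard because of $A$, and the egalitarian end because of $B$.

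**Varying the number of resources $k$.** For Kolm welfare, regret grows as $\sqrt k$, levels off at $(T/|q|)^{1/3}$, and then drops. The $T^{1/3}$ phase comes from individuals on the margin of receiving nothing. It ends when resources are plentiful enough that the optimal policy serves everyone.

## 7 Discussion

**Direct extensions.** The proof of Theorem 5.1 uses (A3) only through (1). After rescaling, it also covers power means and Kolm welfare with unequal individual weights.

**Limitations and future work.** The lower bound does not cover unequal individual weights or saturated instances. Some restriction on saturation is necessary: when $k=n$ the regret is zero, but $B$ can be large. The planning step of Algorithm 1 is nonconvex, and we make no claim about its running time. We have not optimized the powers of the logarithms.

## Impact Statement

This work is theoretical. That one notion of fairness is cheaper to learn than another is not an ethical argument for adopting it.

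## A Proofs

We use one elementary fact throughout.

**(CO)** A centered random variable supported in an interval is dominated, in convex order, by the centered variable supported on the two endpoints. In particular, $\mathbb E\phi(\xi)\le\mathbb E\phi(\sigma\zeta)$ whenever $\phi$ is convex and $\xi$ has independent centered coordinates with $|\xi|\le\sigma$.

Hence $A$ and $B$ are nondecreasing in $\sigma$. Also $B$ is convex in $p$, $D(p)\le B(p,\sigma)\le k$, $0\le A\le k$, and $A(a\sigma)\le aA(\sigma)$ for $a\in[0,1]$.

**Lemma A.1 (schedules).** *Let $\Gamma\ge n$ and let $K$ be a positive integer. Suppose that for each integer $t\in[\Gamma/k,T]$ there are $\pi^t\in\mathcal P$ and $0\le h^t\le K\pi^t$, with $h^t$ nonincreasing in $t$, such that*
$$A(\sigma)+B(\pi^t,\sigma)\le K\Gamma/t\quad\text{at}\quad\sigma=(K+Kth^t)^{-1/2}.$$
*Then $n\mathcal C_T=O(K^3\Gamma\log 2T)$.*

*Proof.* Use the uniform policy for $u_0=4K^2\lceil\Gamma/k\rceil$ rounds. In each later round $u$, use $\pi^{t}$ with $t=\lfloor u/(4K^2)\rfloor$. For $u\ge3u_0$ we have $N_u\ge K+uh^t/(4K)\ge K+Kth^t$, so round $u$ costs at most $8K^3\Gamma/u$. Each earlier round costs at most $2k$. ∎

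### A.1 Proof of Proposition 3.1

Properties (A1)–(A3) are standard, and power means and Gini welfare are homogeneous.

For Kolm welfare, let $y=v-\min_iv_i$. For $s\ge\frac12$, let $\omega$ be the probability vector with $\omega_i\propto\exp(-s|q|y_i)$. Then
$$-\partial_s^2M(sv)=|q|\operatorname{Var}_\omega(v)\le|q|\sum_i\omega_iy_i^2.$$
Since $\omega_i$ decreases with $y_i$, we have $\sum_i\omega_iy_i\le\|v\|_1/n$. Thus the terms with $|q|y_i\le4\log 2n$ contribute at most $4\log(2n)\|v\|_1/n$. The other terms have $\omega_i|q|y_i\le|q|y_i\exp(-|q|y_i/2)\le2/n$, and contribute at most $2\|v\|_1/n$. ∎

### A.2 Proof of Theorem 5.1

**Step 1: idealized estimates.** Regard each list as an i.i.d. Bernoulli sequence drawn in advance. The counts at which list $l$ is read depend only on lists with smaller index. Given those lists, the error $e=\mu I^l(N)-1$ has independent centered coordinates of variance at most one. A binomial Chernoff bound gives
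$$\mathbb P\big(|e_i|>\tfrac12\delta N_i^{-1/2}\big)\le2\exp(-\Omega(\delta^2K)).$$
Set $e_i$ to zero on this event. Its mean moves by at most the square root of this probability. Restore mean zero by overwriting $e_i$ with one of $\pm\delta N_i^{-1/2}$, with a correspondingly small probability.

The modified errors are centered, have independent coordinates, and satisfy $|e|\le\delta N^{-1/2}$. All counts and the number of estimates are polynomial in $nT$. So with probability $1-O(1/T)$, nothing is modified.

With these errors, every multiplier $a$ used below satisfies $1-2\beta\le(1-\beta)a\le1$. Hence $\mathcal T_ax$ is defined and
$$\mathcal T_ax\ge x/4.\tag{2}$$
By the time $I_i^l(N)$ is requested, the conditional probabilities of adding a one to that list therefore sum to at least $12KN_i$. The martingale Chernoff bound shows that all estimates are available with probability $1-O(1/T)$. It thus suffices to analyse the idealized run.

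**Step 2: comparing the true and estimated instances.** Fix phase $j$ and condition on lists $1,\dots,2j-2$. With $N$ as in line 1, let $\varsigma=N^{-1/2}$, so that $\varsigma^2p\le1/m$. Write $\theta=\mu/(1+e)$ and define the potential
$$\Psi=\Psi_j=A(\varsigma/256)+B(p,\rho_{j-1/2}\varsigma).$$
Let $\hat D=f^*_\mu-f_\theta$, and define $\hat A,\hat B$ using $\hat D$ in place of $D$. Then $\hat A+\hat B=A_\theta+B_\theta$.

Below, $Z$ denotes a function of $e$ alone, possibly different at each occurrence, with
$$\mathbb EZ\le C(\beta\Psi+n/m),$$
where $C$ is independent of $\beta$.

**Lemma A.2.** *The following hold for all $x\in\mathcal P$ and $0\le\sigma\le\rho_j\varsigma$.*

*(a) $\hat B(\mathcal T_{1+e}x,\sigma)\le2B(x,\sigma)+Z$.*

*(b) $2A(\sigma/4)-Z\le\hat A(\sigma)\le A(8\sigma)+Z$.*

*(c) If, given $e$, the vector $e'$ has independent centered coordinates with $|e'|\le\sigma'\le\delta\varsigma$, then*
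$$\mathbb E_{e'}B(\mathcal T_{(1+e')/(1+e)}x,\sigma)\le2\hat B(x,\sigma+2\sigma')+Z.$$

*Proof.* Define the infeasibility $d(y)=\big|\|y\|_1-k\big|+k(\|y\|_\infty-1)_+$. The definition of $\Pi$ and (1) give
$$\|\Pi y-y\|_1\le3d(y),\qquad nM(\omega\,\Pi y)\ge nM(\omega y)-4d(y)\quad(0\le\omega\le4).\tag{3}$$

Let $W(\xi)=\max_{x\in\mathcal P}\{|\langle\xi,x-p\rangle|-\beta D(x)\}$. This is the larger of two one-sided maxima, each at least $-\beta D(p)$. So it is at most their sum plus $\beta D(p)$. By (CO), $\mathbb EW(\xi)\le2\beta\Psi$ for $\xi=e$ and for $\xi=e'$.

With $\zeta'$ an independent copy of $\zeta$, put
$$Z_1=\beta\,\mathbb E_\zeta D\big((1+\rho_j\varsigma\zeta)(1-e/\beta)p\big),$$
$$Z_2=\beta\,\mathbb E_{\zeta,\zeta'}D\big((1+\rho_j\varsigma\zeta)(1+\tfrac{1-\beta}\beta(e+\delta\varsigma\zeta'))p\big).$$
In each case the multiplier of $p$ has independent mean-one coordinates, within $(\rho_j+4\delta/\beta)\varsigma=\rho_{j-1/2}\varsigma$ of one. Hence $\mathbb EZ_1,\mathbb EZ_2\le\beta\Psi$.

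*From $\mu$ to $\theta$.* Let $y$ be the argument of $\Pi$ in $\mathcal T_{1+e}x$. Then
$$\theta y\ge(1-\beta)\mu x+\beta\mu(1-e/\beta)p,\qquad d(y)\le|\langle e,x-p\rangle|+\tfrac{2n}m\le\beta D(x)+Z.$$
Concavity and (3) give $\hat B(\Pi y,\sigma)\le(1-\beta)B(x,\sigma)+Z_1+4d(y)$, which proves (a). The case $\sigma=0$ of this inequality, together with (3), also gives
$$\langle\sigma\zeta,\Pi y-p\rangle-\hat D(\Pi y)\ge\langle(1-\beta)(1+e)\sigma\zeta,x-p\rangle-2D(x)-Z.$$
Maximizing over $x$ and averaging over $\zeta$ proves the left side of (b).

*From $\theta$ to $\mu$.* Put $u=(1-\beta)(x-p)/(1+e)$, so that $\sum_iu_i=-\langle e,u\rangle$. The argument of $\Pi$ in (c) is $y=p+(1+e')u+\mathbf 1/m$. Since $\frac{1+e'}{1+e}\le1+e'-e+\varsigma^2$ and $\varsigma^2p\le1/m$,
$$\mu y\ge(1-\beta)(1+e')\theta x+\beta\mu\big(1+\tfrac{1-\beta}\beta(e-e')\big)p.$$
Concavity, (CO) and (3) give
$$\mathbb E_{e'}B(\Pi y,\sigma)\le(1-\beta)\hat B(x,\sigma+2\sigma')+Z_2+4\,\mathbb E_{e'}d(y),\tag{4}$$
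where $d(y)\le|\langle e'-e,u\rangle|+2n/m$.

Let $y^0$ and $d_0$ be $\Pi y$ and $d(y)$ in the case $e'=0$. For $\|\xi\|_\infty\le\delta$,
$$|\langle\xi,u\rangle|\le\beta D(y^0)+W(\xi)+\delta(3d_0+n/m).\tag{5}$$
Taking $\xi=e$ gives $d_0\le2\beta D(y^0)+Z$. Substituting into (4) with $\sigma=\sigma'=0$ and rearranging gives
$$0\le D(y^0)\le2\hat D(x)+Z.\tag{6}$$

With $\tilde\sigma=(1+e)\sigma/(1-\beta)\le2\sigma$, we obtain
$$\langle\sigma\zeta,x-p\rangle-\hat D(x)=\langle\tilde\sigma\zeta,u\rangle-\hat D(x)\le\langle\tilde\sigma\zeta,y^0-p\rangle-\tfrac14D(y^0)+Z.$$
This proves the right side of (b).

Finally, (5) and (6) give $\mathbb E_{e'}d(y)\le6\beta\hat D(x)+Z$. Since $\hat B\ge\hat D\ge-Z$, inequality (4) proves (c). ∎

**Step 3: recursion.** Let $V$ be the minimum in line 2. Apply $\mathcal T_{1+e}$ to a schedule attaining $\mathcal C_m(\mu)$. By (2), the noise levels of the resulting plan are at most one eighth of those of the original schedule. Parts (a) and (b) give
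$$V\le2n\mathcal C_m+mZ.$$

By (b), $\hat A\ge-Z$. Part (c) with $\sigma=0$ then bounds the total expected gap $D$ of the $m$ policies in line 3 by $2V+mZ$.

For the next potential, use monotonicity in $\sigma$, convexity of $\hat B$ in $x$, and $\rho_{j+1/2}+2\delta\le\rho_j$. Parts (b) and (c) give $\mathbb E[\Psi_{j+1}\mid e]\le2V/m+Z$. Therefore
$$m_{j+1}\mathbb E\Psi_{j+1}\le C\beta\,m_j\mathbb E\Psi_j+Cn(1+\mathcal C_{m_j}).$$

Choose $\beta$ so that $C\beta\le\frac12$. We have $m_1\Psi_1\le10n$ and $\mathcal C_{m_1}\le10$, and every later phase that starts by round $T$ has $m_j\le T$. Hence $m_j\mathbb E\Psi_j=O(n(1+\mathcal C_T))$ in all these phases.

The $m$ steps of line 1 have total gap at most $m\Psi$. Each phase thus has expected regret $O(1+\mathcal C_T)$ times the length of a step. There are at most $J$ phases. ∎

### A.3 Proof of Theorem 5.2

Let $\Gamma=n(1+\sup_\theta\mathbb E_\theta R(T))$, with the supremum as in the theorem. We verify the hypothesis of Lemma A.1 with $K=\Lambda^{O(1)}$. We may assume $H\ge1$.

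In this section, $c$ and $C$ denote positive quantities bounded below and above, respectively, by fixed powers of $\Lambda$. Within each lemma, $K_1\ll K_2\ll\cdots$ are successively larger fixed powers of $\Lambda$. The quantities $c,C$ do not depend on them until the lemma is concluded.

**Step 1: linearization.** By unsaturation and concavity, $p^*$ maximizes $f$ on $\{x\ge0:\|x\|_1=k\}$. Hence, for some multiplier $\lambda$,
$$G_0(x):=D(x)+\lambda(\|x\|_1-k)\ge0\quad\text{for all }x\ge0.$$
Testing $x=0$ and large multiples of $\mathbf 1$ gives $\alpha\le\lambda\le1$. By (A4), $G_0((1+d)p^*)\le Hkd^2$ for $|d|\le\frac12$.

On $\mathcal X=\{x\in[0,10]^n:\|x\|_1\le10k\}$ define
$$G(x)=G_0(x)+H(\|x\|_1-k)^2/k.$$
This function is convex and nonnegative, and equals $D$ on $\mathcal P$. By (A1),
$$G(x')\le G(x)+C\|x'-x\|_1\quad\text{whenever }x\le x'.\tag{7}$$

Put $\kappa=\eta/100$ and $z(x)=\kappa x+(1-\kappa\|x\|_1/k)p^*\in\mathcal P$. This equals $\kappa x+(1-\kappa)(1+d)p^*$ with $d=\frac\kappa{1-\kappa}(1-\|x\|_1/k)$. Convexity of $G_0$ gives, for centered $\xi$ with $x+\xi\in\mathcal X$,
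$$\mathbb ED(z(x)+\kappa\xi)\le\kappa\,\mathbb EG(x+\xi).\tag{8}$$

Let $\Phi(u)=\max_{z\in\mathcal P}\{\langle u,z-p^*\rangle-D(z)\}$. It is convex and nonnegative, with $\Phi(0)=0$ and $\mathbb E\Phi(\sigma\zeta)=A(\sigma)$.

We consider instances $\theta=\mu/(1-e)$ with $\|e\|_\infty\le r_0$, where $r_0=\Lambda^{-O(1)}$ is sufficiently small. They lie within $r$ of $\mu$ and in $[\alpha/2,1-\alpha/2]^n$.

**Lemma A.3.** *Let $p,z\in\mathcal P$, $x=p/(1-e)$ and $u\in\mathbb R^n$. With $C$ independent of $r_0$:*

*(a) $D_\theta(p)\ge G(x)-\lambda\langle e,p-p^*\rangle+\frac12[\lambda\langle e,z-p^*\rangle-D(z)]-C\langle e^2,p+p^*+z\rangle$.*

*(b) $\langle u,p-p^*\rangle\le\frac14G(x)+C\Phi(4u)+C\langle u^2+e^2,p+p^*\rangle$.*

*(c) If $p'\in[0,1]^n$ and $\theta p'$ is a permutation of $\theta p$, then $D_\theta(p)\ge c(k-\|p'\|_1)$.*

*Proof.* (a) Since $\|x\|_1-k=\langle e,x\rangle$, we have $f_\theta(p)=f^*+\lambda\langle e,x\rangle-G_0(x)$. Put
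$$x'=\tfrac12z+\tfrac12(1+d)p^*,\qquad d=\frac{\langle e,z+p^*\rangle}{k-\langle e,p^*\rangle}.$$
Then $(1-e)x'\in\mathcal P$ by unsaturation, so
$$f_\theta^*\ge f^*+\lambda\langle e,x'\rangle-\tfrac12D(z)-\tfrac12Hkd^2.$$
Subtract the two expressions. By Cauchy–Schwarz, the remainders $\langle e,x-p\rangle$, $\langle e,x\rangle^2/k$, $kd^2$ and $|d\langle e,p^*\rangle|$ are all $O(\langle e^2,p+p^*+z\rangle)$.

(b) Use the identity
$$p-p^*=\kappa^{-1}(z(x)-p^*)-ex+\langle e,x\rangle p^*/k.$$
By (8), $\langle4u,z(x)-p^*\rangle\le\Phi(4u)+\kappa G(x)$. Cauchy–Schwarz bounds the other two terms.

(c) We may assume $a:=(k-\|p'\|_1)/(2k)\ge0$. Put $d=\alpha\eta/(4H)$. The vector $(1-a)p'+a(1+d)p^*$ lies below a member of $\mathcal P$, and $f((1+d)p^*)\ge f^*+\frac34\alpha kd$. By (1), $|f_\theta-f|\le4r_0k$ on vectors of mass at most $2k$. Since $f_\theta(p')=f_\theta(p)$, concavity gives $D_\theta(p)\ge a(\frac34\alpha kd-8r_0k)$. ∎

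We take $r_0$ small enough that $Cr_0\le\alpha/100$ for the constant $C$ of this lemma.

**Step 2: the envelope.** An *exchange* swaps the utilities of two individuals so that the larger utility goes to the one with the weakly larger mean. It preserves welfare and the bounds $p\le1$. The resource it saves is the difference of the utilities times the difference of the reciprocal means. By Lemma A.3(c), we can order individuals so that both $\mu_i$ and $\mu_ip_i^*$ are nonincreasing.

Fix an integer $t\in[\Gamma/k,T]$ and put $\epsilon=\Gamma/t$. Call $z\in\mathcal P$ *good* if $D(z)\le\epsilon$. Let $h_i=h_i^t$ be the maximum, over good $z$, of the $i$-th largest coordinate of $\mu z$. It is nonincreasing in $i$ and in $t$. We need three facts.

- **(H1)** $h\ge\alpha p^*$ and $h\ge\alpha/t$. For the second, note that $(1-\epsilon/k)p^*+(\epsilon/n)\mathbf 1$ is good.
- **(H2)** Some good $z^h$ satisfies $z^h\ge ch$. Indeed, sorting by exchanges gives a good policy with utility at least $h_i$ on $\{1,\dots,i\}$. Average these policies over the last index $i$ of each dyadic range of $h$.
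- **(H3)** If $x\in\mathcal X$ and $G(x)\le a\epsilon$ with $a\ge1$, then some good $z$ satisfies $z\ge cx/a$. This follows by mixing $z(x)$ with $p^*$. In particular, if $\nu\le t$ and $\sum_{s\le\nu}G(x_s)\le C\Gamma$, then some good $z$ dominates $\frac ct\sum_{s\le\nu}x_s$, as one sees by padding the average with $p^*$.

Put $\varsigma=(th)^{-1/2}\le C$. The next lemma says that allocations far above the envelope carry little uncertainty.

**Lemma A.4.** *There is $K_0=\Lambda^{O(1)}$ such that every good $z$ satisfies*
$$\sum_{i:\,z_i\ge K_0h_i}\varsigma_iz_i\le K_0\epsilon.$$

*Proof.* Group individuals by the dyadic ranges of $h_i$ and $\mu_iz_i$. It suffices to show the following. If $S$ is a set of $u$ individuals with $h_i\le a$ and $\mu_iz_i\ge b\ge K_3a$, then $ub\le K_3\epsilon\sqrt{ta}$. Suppose not. Then
$$g:=\frac\epsilon{ub}<\frac1{K_3\sqrt{ta}}.$$

*A nearly tied group that is hard to sample.* Let $i_0$ be the first index with $h_{i_0}<b/2$. Let $i_1=\min S\ge i_0$ and $I=\{i_0,\dots,i_1\}$.

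Fewer than $i_0$ coordinates of $\mu z$ reach $b/2$, and $u$ of these belong to $S$. So at least $u$ individuals before $i_0$ have utility below $b/2$. Exchanging them with $S$ and applying Lemma A.3(c) gives
$$\mu_{i_0}-\mu_{i_1}\le Cg.$$
Exchanges with $S$ also show:

($*$) Any set of at most $u$ members of $I$ receives utility at least $b$ under some good policy.

Every good $z'$ has $\min_{i\in I}\mu_iz'_i\le2a$. Otherwise, averaging it with a good policy that gives at least $b/2$ to everyone before $i_0$ would show $h_{i_1}>a$. By the minimax theorem, there is a probability vector $y$ on $I$ with
$$\langle y,\mu z'\rangle\le2a\quad\text{for all good }z'.\tag{9}$$
By ($*$), the coordinates with $y_i>1/u$ carry mass at most $2a/b\le\frac12$. Set them to zero. Now $y\le1/u$ and $\frac12\le\|y\|_1\le1$.

*The prior.* Give individuals independent heights $\ell_i$. For $1\le l\le\lceil\log_22n\rceil$ let $\mathbb P(\ell_i=l)=2^{-l}uy_i$, and otherwise let $\ell_i=0$. Put $e=K_1g\ell$, so that $\|e\|_\infty\le r_0$. If $i,i'\in I$ and $\ell_{i'}=\ell_i+1$, then
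$$1/\theta_i-1/\theta_{i'}\ge K_1g/2.\tag{10}$$

Run the algorithm. Let $\nu$ be the first round with $\langle y,p_1+\dots+p_\nu\rangle>K_1ta$, or $t$ if there is none by round $t$. Let $P=\sum_{s\le\nu}p_s$, and call $i$ *heavy* if $P_i>K_2ta$. Since $\langle y,P\rangle\le2K_1ta$,
$$\sum_iy_i\,\mathbb P(i\text{ heavy})\le2K_1/K_2.$$

Whether $i$ is heavy is decided before its expected number of observations exceeds $K_2ta$. Changing $\ell_i$ therefore changes the law of the history up to that decision by a relative entropy of at most $CK_2ta(K_1g)^2\le K_2^{-2}$. Pinsker's inequality gives
$$\mathbb P(i\text{ heavy}\mid\ell_i=l)\le\mathbb P(i\text{ heavy})+1/K_2.$$
With $n_l=2^{-l}u$, the expected number of heavy individuals of height $l\ge1$ is thus at most $3K_1n_l/K_2$.

By Markov's and Chebyshev's inequalities, each of the following has probability at least $0.99$.

1. For every $l\ge1$, at most $n_l/\sqrt{K_2}$ individuals of height $l$ are heavy.
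2. For every $l\ge1$ with $n_l\ge\sqrt{K_2}$, at least $n_l/8$ individuals have height $l+1$.
3. At most $100u$ individuals have positive height.
4. $\sum_{s\le t}D_\theta(p_s)\le100\Gamma$.

The number with positive height has mean in $[u/4,u]$. By the Paley–Zygmund inequality, it exceeds $u/8$ with probability at least $1/20$. Fix an outcome in all five events.

*The contradiction.* By events 1 and 2, the heavy individuals of positive height can be matched to distinct non-heavy individuals one level higher. In the policy $P/\nu$, exchange every matched pair whose heavy member has the larger utility.

Concavity gives $\nu D_\theta(P/\nu)\le100\Gamma$. So (10) and Lemma A.3(c) give
$$K_1g\sum_{\ell_i\ge1}(\theta_iP_i-K_2ta)_+\le C\Gamma.$$
Using event 3 and $gut=\Gamma/b$, we obtain
$$\langle e,P\rangle\le C\Gamma(1+K_1K_2a/b)\le C\Gamma.$$

By ($*$), some good $z'$ has $\langle e,z'\rangle\ge K_1\epsilon/8$. Put $x_s=p_s/(1-e)$. Since $0\le e\le r_0$, Lemma A.3(a) gives
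$$D_\theta(p_s)\ge G(x_s)-2\langle e,p_s\rangle+\tfrac\lambda4\langle e,z'\rangle-\epsilon.$$
Summing over $s\le\nu$ yields
$$\sum_{s\le\nu}G(x_s)+cK_1\nu\epsilon\le C\Gamma.$$
By (H3) and (9), $\langle y,P\rangle\le Cta<K_1ta$, so $\nu=t$. But then $cK_1\Gamma\le C\Gamma$, a contradiction. ∎

Combining Lemma A.4 with (H3) and $n/t\le\epsilon$ gives the following. For every $x\in\mathcal X$ and every set $O$ with $\sum_{i\in O}\varsigma_ih_i\le\epsilon$,
$$\sum_{i\in O}\varsigma_ix_i+\langle\varsigma^2,x\rangle\le C(\epsilon+G(x)).\tag{11}$$

**Step 3: extracting a deterministic policy from the algorithm.**

**Lemma A.5.** *There is $\pi\in\mathcal P$ with $\pi\ge ch$ and $A(c\varsigma)+B(\pi,c\varsigma)\le C\epsilon$.*

*Proof.* Let $\sigma=\varsigma/K_2$. Fix a *tilt* $\tau\in[0,r_0/2]^n$ and draw $e=\tau+\sigma\zeta$.

*Conditioning on early samples.* Let $n_i=\lceil K_1th_i\rceil$. Let $\chi_i$ be the posterior mean of $\zeta_i$ given the first $n_i$ utilities that $i$ would yield. The $\chi_i$ are independent and centered.

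Each log-likelihood ratio is a sum of $n_i$ independent terms of size at most $C\sigma_i$, with means at most $C\sigma_i^2$ in absolute value. Since $n_i\sigma_i^2\le2K_1/K_2^2$, Hoeffding's inequality gives $\|\chi\|_\infty\le1/K_1$ except with probability $(2nT)^{-10}$. Symmetrization and (CO) then give
$$\mathbb E[\Phi(4\sigma\chi)+\Phi(-\sigma\chi)]\le2A(8\sigma/K_1)+\epsilon.$$

By Markov's inequality, we can fix these early samples so that the conditional expectation of $\sum_{s\le t}D_\theta(p_s)$ is at most $4\Gamma$, and
$$\|\chi\|_\infty\le\tfrac12,\qquad\Phi(4\sigma\chi)+\Phi(-\sigma\chi)\le\tfrac C{K_1}A(\lambda\sigma/8)+4\epsilon.\tag{12}$$
All probabilities below are conditional on these samples.

Let $O_s$ be the set of individuals $i$ observed more than $n_i$ times before round $s$. Call a round $s\le t$ *active* if
$$\sum_{i\in O_s}\varsigma_ih_i\le\epsilon\quad\text{and}\quad\Big\langle\tau,\sum_{s'<s}p_{s'}\Big\rangle\le\Gamma.$$
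The active rounds form an initial segment $1,\dots,\nu$. Put $P=\sum_{s\le\nu}p_s$ and $x_s=p_s/(1-e)$.

Let $\mathbb E_s$ condition on the history, on $p_s$, and on the signs in $O_s$. The likelihood factorizes over individuals, so the signs outside $O_s$ remain independent with means $\chi_i$.

*One active round.* We claim that
$$\mathbb E_sD_\theta(p_s)\ge\tfrac12\mathbb E_sG(x_s)+\tfrac12A(\lambda\sigma/8)+\tfrac\lambda8\langle\tau,z^h\rangle-2\langle\tau,p_s\rangle-C\epsilon.\tag{13}$$
Let $\zeta^\circ$ agree with $\zeta$ outside $O_s$, and on $O_s$ draw fresh signs with means $\chi_i$. Let $z'$ attain $\Phi(\lambda\sigma\zeta^\circ/2)$. Apply Lemma A.3(a) with $z=(z^h+z')/2$, and bound its terms as follows.

- By (11), replacing $\zeta$ with $\zeta^\circ$ in the linear terms, together with all terms in $\sigma^2$, costs at most $\frac14(\epsilon+G(x_s)+D(z'))$.
- The terms in $\tau$ and $\tau^2$ total at least $\frac\lambda8\langle\tau,z^h\rangle-2\langle\tau,p_s\rangle$.
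- The learner's linear term has conditional mean $-\lambda\langle\sigma\chi,p_s-p^*\rangle$. By Lemma A.3(b), this is at least $-\frac14\mathbb E_sG(x_s)-C\Phi(4\sigma\chi)$, up to quadratic terms that are included in the first two items.
- The remaining terms in $z^h$ have conditional mean at least $-\Phi(-\sigma\chi)-\epsilon$.
- The remaining terms in $z'$, including its share of the first item, equal $\frac12\Phi(\lambda\sigma\zeta^\circ/2)$. By (CO), $\zeta^\circ-\chi$ dominates a vector of fair $\pm\frac12$ signs in convex order. Convexity therefore gives
$$\mathbb E_s\Phi(\lambda\sigma\zeta^\circ/2)\ge2A(\lambda\sigma/8)-\Phi(-\sigma\chi).$$

Adding these bounds and using (12) proves (13).

*Summing over active rounds.* We have $\langle\tau,P\rangle\le\Gamma+k\le2\Gamma$, and regret is nonnegative in every round. Hence
$$\mathbb E\sum_{s\le\nu}G(x_s)+\mathbb E[\nu]\,\big(A(\lambda\sigma/8)+\langle\tau,z^h\rangle\big)\le C\Gamma.\tag{14}$$

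By Markov's inequality and (H3), with probability at least $3/4$ some good $z$ dominates $cP/t$. By the martingale Chernoff bound, with probability at least $3/4$ every $i\in O_{\nu+1}$ has $P_i\ge n_i/4$. When both hold, $z_i\ge cK_1h_i$ on $O_{\nu+1}$, and Lemma A.4 gives
$$\sum_{i\in O_{\nu+1}}\varsigma_ih_i\le C\epsilon/K_1\le\epsilon.$$
So with probability at least $\frac12$, either $\nu=t$ or $\langle\tau,P\rangle>\Gamma$.

For $\tau=0$, (14) now gives $A(\lambda\sigma/8)\le C\epsilon$. If instead $\langle\tau,z^h\rangle\ge K_1\epsilon$, then (14) gives $\mathbb P(\nu=t)\le\frac14$, and hence
$$\langle\tau,\mathbb EP/t\rangle\ge\epsilon/4.\tag{15}$$

*Robustness.* Let $\mathcal Q$ be the set of $Q\in[0,1]^n$ with $\|Q\|_1\le k$ for which some $X$ satisfies
$$Q/2\le X\le2Q+p^*,\qquad\mathbb E_{\zeta'}G(X+\sigma\zeta'Q/4)\le C_0\epsilon.$$
Here $\zeta'$ is a fresh vector of fair signs, and $C_0=\Lambda^{O(1)}$ is large. This set is compact and convex. We show that $\mathbb EP/t\in\mathcal Q$ for every tilt.

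In an active round, put $X_s=\mathbb E_sx_s+\frac14\sigma p_s\mathbf 1_{O_s}$. For $i\notin O_s$, the variable $x_{s,i}$ takes two values, each at distance at least $\sigma_ip_{s,i}/4$ from its conditional mean. Apply (CO) outside $O_s$, and (7) and (11) on $O_s$, to get
$$\mathbb E_{\zeta'}G(X_s+\sigma\zeta'p_s/4)\le C(\epsilon+\mathbb E_sG(x_s)).$$
Average the pairs $(X_s,p_s)$ over $s\le t$, using $(p^*,0)$ for inactive rounds, and take expectations. Convexity and (14) show that $\mathbb EP/t\in\mathcal Q$.

*Domination.* Let $y\ge0$ satisfy $\langle y,z^h\rangle=2K_1\epsilon$. We find $Q\in\mathcal Q$ with $\langle y,Q\rangle\ge\epsilon/4$.

If the coordinates with $y_i\le r_0/2$ carry at least half of $\langle y,z^h\rangle$, use them as the tilt and apply (15). Otherwise take $Q=z^h\mathbf 1_{\{y>r_0/2\}}/K_1$ and $X=p^*+Q$. Then $\langle y,Q\rangle\ge\epsilon$ and $\|Q\|_1\le4\epsilon/r_0$, so $Q\in\mathcal Q$ by (7).

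By the minimax theorem, one $Q\in\mathcal Q$ works for all such $y$. Thus $Q\ge z^h/(8K_1)$.

Now absorb $K_1,K_2$ into $c,C$, and let $\pi=z(X)$ for the corresponding $X$. Then $\pi\ge ch$. By (H1) and (H2), also $\pi\le CQ$. So (CO) and (8) give
$$B(\pi,c\varsigma)\le\mathbb ED(\pi+\kappa\sigma\zeta'Q/4)\le C\epsilon.\qquad∎$$

Lemma A.5 holds for every integer $t\in[\Gamma/k,T]$. Lemma A.1 therefore gives $n\mathcal C_T\le\Lambda^{O(1)}\Gamma$, which is Theorem 5.2. ∎

### A.4 Proof of Theorem 6.1

Here $c,C$ depend only on $\alpha$. By Theorems 5.1 and 5.2, it suffices to bound $\mathcal C_T$ above at every instance and below at one suitable instance. The instances used for the lower bounds allow $\eta=\frac12$ and $r=\frac1{20}$.

**Upper bounds.** Let $b$ be $2/\alpha$ times one plus the bound being proved, and let $\Gamma=2nb/\alpha$. For each power of two $t\in[\Gamma/k,2T]$, let $p=p^t$ maximize $f(p)+\frac bt\sum_i\log p_i$ over $\mathcal P$. Some supergradient $g$ of $f$ at $p$ satisfies
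$$\langle g,p-x\rangle\ge\frac bt\sum_i\Big(\frac{x_i}{p_i}-1\Big)\quad(x\in\mathcal P).\tag{16}$$
In particular $D(p)\le nb/t\le\alpha k/2$. We prove two claims.

- **(U1)** $A(\sigma)\le Cnb/t$ whenever $\sigma\le c(tp)^{-1/2}$.
- **(U2)** If $s\le t$ and $\sigma\le\min\{\frac12,(sp)^{-1/2}\}$, then some $\pi\in\mathcal P$ has $\pi\ge p/2$ and $B(\pi,\sigma)\le Cnb/s$.

These suffice. At time $s$, take $h^s=\max_{t\ge s}p^t$ and average the policies from (U2) over $t\ge s$. Use (U1) at the smallest such $t$. Lemma A.1, with $K=O(\log2T)$, then gives $\mathcal C_T=\tilde O(b)$.

*General SWFs, with $b\ge\sqrt{\bar N}$.* Since $(tp_i)^{-1/2}\le b/(tp_i)+1/b$, inequality (16) gives $A\le nb/t+k/b\le Cnb/t$. For (U2), take $\pi=\Pi(p/(1-\sigma))$. By monotonicity and (3),
$$B(\pi,\sigma)\le D(p)+C\sqrt{nk/s}\le Cnb/s.$$
This also covers the utilitarian and egalitarian limits of the other two families. In the remaining cases $g=\nabla f(p)$.

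*Gradient bounds.* The KKT conditions give $g_i+b/(tp_i)\ge\lambda$, with equality when $p_i<1$. Since $\langle g,p\rangle\le k$, we have $\lambda\le2$.

The worst-off individual has $p_i\le k/(\alpha n)<1$ and has the largest $\partial_iM$. That derivative is at least $1/n$, because (A2) and (A3) imply $\sum_i\partial_iM\ge1$. Hence $\lambda\ge\alpha$, and
$$g_i\le2/\alpha\ \text{ for all }i,\qquad g_i\ge\alpha/2\ \text{ if }tp_i\ge b^2\text{ or }p_i\ge k/n.\tag{17}$$

*Proof of (U1).* For power means, let $q'=\max\{q,\frac12\}$ and $\omega_i=g_ip_i/f(p)$. Monotonicity of power means in the exponent gives
$$f(x)\le f(p)(1-Y)^{1/q'},\qquad Y=1-\sum_i\omega_i(x_i/p_i)^{q'}.$$
By (16), $f(p)Y\ge-nb/t$. Hence $Y\in[-1,1]$ and $D(x)\ge f(p)Y-2nb/t$.

For Kolm welfare, let $\kappa=\min\{|q|,n/k\}$ and $\omega_i=g_i/(n\mu_i)$. Similarly,
$$f(p)-f(x)\ge\frac n\kappa\log(1+Y),\qquad Y=\sum_i\omega_i\big[\exp(-\kappa\mu_i(x_i-p_i))-1\big],\tag{18}$$
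with equality when $\kappa=|q|$. By (16) and $f(p)\le k$, we have $-\frac12\le-\kappa b/t\le Y\le2$. Hence $D(x)\ge nY/(2\kappa)-2nb/t$.

In both cases, separate the linear part of $Y$ and apply (16):
$$D(x)\ge c\sum_i\Big[\frac{bx_i}{tp_i}+g_i\min\{\kappa_i(x_i-p_i)^2,\ \ell|x_i-p_i|\}\Big]-\frac{Cnb}t.$$
For power means, $\ell=\min\{1-q,1\}$ and $\kappa_i=\ell/p_i$. For Kolm welfare, $\ell=1$ and $\kappa_i=\kappa$. In each case $b\ge1/\ell$.

Bound $A$ coordinatewise, using $\sigma_i|x_i-p_i|$ for the noise. A coordinate with $tp_i\le b^2$ has $\sigma_i\le cb/(tp_i)$, and contributes at most $b/t$. Any other coordinate has $\sigma_i\le c\ell$, and contributes at most $C/(tp_i\kappa_i)$. This is at most $Cb/t$ in each case:

- For power means, $p_i\kappa_i=\ell\ge1/b$.
- For Kolm welfare with $|q|k/n\le1$, we have $tp_i\ge b^2$ and $b^3\ge T/|q|$.
- For Kolm welfare with $|q|k/n\ge C_\alpha$, compare $i$ with an individual $j$ who has $p_j\ge k/n$. By (17), $|q|(\mu_jp_j-\mu_ip_i)\le\log(4/\alpha^3)$. So $p_i\ge\alpha k/(2n)$ and $p_i\kappa\ge\alpha/2$.

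*Proof of (U2).* Let $a_i=1+|q|$ for power means and $a_i=|q|p_i$ for Kolm welfare. Put $U=\{i:a_i\sigma_i>1\}$ and $\pi=\Pi(p/(1-\sigma\mathbf 1_U))$.

On $U$, the increase offsets the noise, and $\sigma_ip_i\le a_i/s$. By (3), applying $\Pi$ costs at most $C(\sum_ia_i+k\max_ia_i)/s$.

Outside $U$, move the expectation inside the sum defining $M$ by Jensen's inequality. For power means, first lower the exponent to $-(1+|q|)$ in the representation with weights $\omega$. A second-order expansion then bounds the loss by $C\sum_ig_ip_ia_i\sigma_i^2\le C\sum_ia_i/s$.

The total is at most $Cn(1+|q|)/s$ for power means and $C|q|k/s$ for Kolm welfare. Both are at most $Cnb/s$.

**Lower bounds.** For any $t\le T$, average the first $t$ policies of an optimal schedule. This gives $p\in\mathcal P$ with
$$n\mathcal C_T\ge t\,[A(\sigma)+B(p,\sigma)],\qquad\sigma=(1+tp)^{-1/2}.$$
Write $L=tk/n$. Let $\gamma=1-q$ for power means and $\gamma=|q|k/n$ for Kolm welfare. Bounds below a constant are vacuous, so we may assume $L\ge1$ in each choice below.

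*Flat SWFs, with $\gamma\le1$.* Take $\mu=\frac12\mathbf 1$. At least half of the individuals have $p_i\le2k/n$. Let $\xi$ equal $\zeta$ on these individuals and zero elsewhere, and let $\bar\xi$ be its average.

The policy $x=\frac kn(1+\frac14(\xi-\bar\xi))$ has coordinates within a factor three of one another, so $D(x)\le C\gamma k$. Also $\mathbb E\langle\sigma\zeta,x\rangle\ge ck/\sqrt L$. Choosing $L\asymp\min\{\bar N,c/\gamma^2\}$ gives
$$\mathcal C_T\ge c\min\{\sqrt{\bar N},1/\gamma\}.$$

*Curved SWFs: Gini, or $\gamma\ge2$.* Again take $\mu=\frac12\mathbf 1$. Let $v=\frac12(1+\sigma\zeta)p$, let $\bar v\le k/n$ be its average, and put $d=\frac1{2n}\sum_i|v_i-\bar v|$. Then $B=n\,\mathbb E[\bar v-M(v)]$.

The sum of the $j$ largest deviations $v_i-\bar v$ is concave in $j$, with maximum $nd$. It is therefore at least $d\min\{j,n-j\}$. So $v$ majorizes the vector with $\lfloor n/2\rfloor$ entries at each of $\bar v\pm d$ and any remaining entry at $\bar v$.

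Evaluating $M$ at that vector gives $\bar v-M(v)\ge d/4$ for Gini welfare. For the other two families it gives
$$\bar v-M(v)\ge c\min\{\gamma d^2n/k,\ d\}.$$
For power means, this uses $\frac12[(1+u)^q+(1-u)^q]\ge\cosh(qu)$ for $q<0$. The right side is comparable to a convex increasing function of $d$, and
$$\mathbb Ed\ge\frac cn\sum_i\max\{|p_i-k/n|,\ \sigma_ip_i\}\ge\frac{ck}{n\sqrt L}.$$
Take $L\asymp\min\{\bar N,\gamma^2\}$, or $L=\bar N$ for Gini welfare. Jensen's inequality gives $\mathcal C_T\ge c\sqrt L$.

*Kolm welfare with $\gamma\le1$.* The flat case covers $\bar N\le\gamma^{-2}$, so assume $\bar N>\gamma^{-2}$. Give $n_1=\lceil n/2\rceil$ individuals mean $\frac12$, and give the rest mean $\frac12\exp(-|q|k/(2n_1))\ge0.18$.

Let $p^*$ equal $k/n_1$ on the first group and zero on the second. All partial derivatives of $f$ agree at $p^*$, so it is optimal. The equality case of (18), expanded at $p^*$, gives
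$$D(x)\asymp\sum_i\min\{|q|(x_i-p_i^*)^2,\ |x_i-p_i^*|\}\quad(x\in\mathcal P).$$

Take $t=T$ and $u=(q^2T)^{-1/3}$. Then $u\le k/n\le1/|q|$ and $Tu\ge1$. If half of the second group has $p_i\ge u$, then $B\ge D(p)\ge cn|q|u^2$.

Otherwise, half of that group has $\sigma_i\ge(2Tu)^{-1/2}=|q|u/\sqrt2$. Starting from $p^*$, give these individuals $x_i=c'u(1+\zeta_i)$, taking the mass evenly from the first group. For a small constant $c'$,
$$A\ge(cc'-Cc'^2)\,n|q|u^2\ge c\,n|q|u^2.$$
In either case, $\mathcal C_T\ge cT|q|u^2=c\,(T/|q|)^{1/3}$. ∎
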